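# Differentiable Spectral Functions in Indefinite Signature: the Exact Loss of Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

A symmetric function $f$ defines a function $f\circ\lambda$ of any real matrix with real eigenvalues. On symmetric matrices, $f\circ\lambda$ is as smooth as $f$. We determine how much smoothness is lost on the matrices that are self-adjoint for a form of signature $(p,q)$, where $p\ge q\ge1$. Put $m=\min\{p+q,2q+1\}$ and let $r\ge1$. Then $f\circ\lambda$ has a $C^r$ extension for every symmetric $f\in C^k$ if and only if $k\ge mr$. For an extension that is $r$ times differentiable at a prescribed matrix with real spectrum, the number of derivatives needed in the worst case is exactly $m(r-1)+2$. Thus, in Minkowski space of any dimension at least three, it takes five derivatives to guarantee a Hessian and six to guarantee a continuous Hessian.

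**Keywords:** spectral function, symmetric function, indefinite inner product, loss of differentiability, perturbation theory.

**2020 Mathematics Subject Classification:** 15A18, 47A55, 47B50, 58C25

## 1 Introduction

Let $J=\operatorname{Diag}(I_p,-I_q)$, where $p+q=n$ and $p\ge q$. This paper concerns functions on the space
$$S^{p,q}=\{X\in\mathbb R^{n\times n}: JX\text{ is symmetric}\}$$
that depend only on the eigenvalues of their argument. Such functions satisfy
$$F(U^{-1}XU)=F(X)\quad\text{whenever } U^TJU=J .$$
For $q=0$ they are the spectral functions of eigenvalue optimization. For $q=1$ they are Lorentz invariants of a symmetric tensor. A symmetric function $f:\mathbb R^n\to\mathbb R$ prescribes the value $f(\lambda(X))$ whenever the vector of eigenvalues $\lambda(X)$ is real. We ask how smooth $f$ must be for these values to be those of a smooth function of $X$.

Nothing is lost when $q=0$. Lewis and Sendov [11] proved that $f\circ\lambda$ is twice differentiable at $A$ exactly when $f$ is twice differentiable at $\lambda(A)$, and that the same equivalence holds for continuity of the Hessian. For the classes $C^r$ see also [1], [13] and [9].

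The polynomial and $C^\infty$ versions of this principle hold in every signature, because $f$ is then a polynomial or smooth function of the elementary symmetric polynomials [7]. In finite smoothness that route is expensive. Barbançon's theorem [2, 3] produces a $C^r$ function of the elementary symmetric polynomials when $f\in C^{nr}$. The factor $n$ is sharp, and locally it may be replaced by the largest multiplicity of an eigenvalue. Scheuer [12] discusses the resulting loss for functions on the space of all matrices. For $q\ge1$, Barbançon's bound is the best earlier one that we know.

We show that the correct factor is
$$m=\min\{n,\,2q+1\}.$$
The function $f\circ\lambda$ has a $C^r$ extension to $S^{p,q}$ for every symmetric $f\in C^k$ if and only if $k\ge mr$ (Theorem 4.2). This agrees with the known factors at the two ends, $q=0$ and $p-q\le1$, and is smaller than Barbançon's in every signature between them. For fixed $q$ it stays bounded as the dimension grows. We also find the exact factor near each matrix $A$ with real spectrum. In particular, the implication "$f$ is $C^2$, hence $f\circ\lambda$ is $C^2$" survives near $A$ only if the form is definite on every generalized eigenspace of $A$.

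The two theorems of [11], on existence and on continuity of the Hessian, have different thresholds as soon as $m\ge3$. For $q\ge1$, an extension that is $r$ times differentiable at a prescribed matrix with real spectrum requires, in the worst case, exactly $m(r-1)+2$ derivatives of $f$ (Theorem 5.2). This also gives a sharp pointwise form of Barbançon's theorem (Corollary 6.1).

Our counterexamples are explicit, and their derivatives of order one below the threshold are Lipschitz. The first adapts the power-sum examples of [2, 3]. The main work is to show that no worse example exists. We do this with a cutoff construction in the spirit of almost analytic extension [6]. Its only matrix input is the classical resolvent estimate in Pontryagin spaces [10], which we reprove in the uniform form that we need.

## 2 Notation and preliminary results

We write $|\cdot|$ for the maximum norm on $\mathbb C^n$ and $\|\cdot\|$ for operator norms. The supremum of the absolute values of all partial derivatives of $f$ of order at most $k$ is $\|f\|_k$. A function is *$r$ times differentiable at a point* if its derivatives of order less than $r$ exist nearby and are differentiable at that point. All orders of differentiability are integers. Constants $C$ may depend on $n$, on these orders and on the set of matrices under consideration.

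Put $[u,v]=v^*Ju$, and let $\perp$ refer to this form. For a square matrix $X$, let $\lambda(X)\in\mathbb C^n$ list its eigenvalues in any order, and put $y(X)=|\operatorname{Im}\lambda(X)|$. Let
$$\mathcal R=\{X\in S^{p,q}: y(X)=0\}.$$
An *extension* of $f\circ\lambda$ is a real function on $S^{p,q}$ that equals $f\circ\lambda$ on $\mathcal R$. It is *spectral* if it depends only on the characteristic polynomial. Our positive results produce spectral extensions, and our negative results apply to all extensions.

For any $p,q\ge0$ with $p+q\ge1$, define
$$m(p,q)=\min\{p+q,\ 2p+1,\ 2q+1\}.$$
The generalized eigenspaces $V_\alpha$ of a matrix $A\in\mathcal R$ are mutually orthogonal, hence nondegenerate. Let $(p_\alpha,q_\alpha)$ be their signatures, and put
$$m(A)=\max_\alpha m(p_\alpha,q_\alpha).$$
Then $m(A)\le m(0)=m(p,q)$. Moreover, $m(A)=1$ exactly when every $V_\alpha$ is definite.

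Let $\Omega$ be a bounded open subset of an affine space of real $n\times n$ matrices, and let $m$ be a positive integer. We say that $\Omega$ has *exponent $m$* if there is $c>0$ with the following property:

> If $X\in\Omega$, $0<t\le1$, $H\in\mathbb C^{n\times n}$ and $\|H\|\le ct^m$, then the eigenvalues of $X+H$ can be listed so that $|\lambda(X+H)-\lambda(X)|\le t$.

Such a set also has every larger exponent.

**Lemma 2.1**

*(i) Every such set $\Omega$ has exponent $n$.*

*(ii) Every bounded open subset of $S^{p,q}$ has exponent $m(p,q)$.*

*(iii) Every $A\in\mathcal R$ has a neighbourhood in $S^{p,q}$ with exponent $m(A)$.*

**Proof.** Let $h>0$ be the distance from $\zeta\in\mathbb C$ to the spectrum of $X$. It suffices to prove
$$\|(\zeta-X)^{-1}\|\le Ch^{-m}\tag{1}$$
for $X\in\Omega$ and $\zeta$ in a bounded set. Indeed, suppose $\|H\|\le1$ and $0\le s\le1$. By (1), the eigenvalues of $X+sH$ lie in the closed discs of radius $\tau=(C\|H\|)^{1/m}$ about those of $X$. By continuity, each component of the union of these discs contains equally many eigenvalues of $X$ and of $X+H$. Each component has diameter at most $2n\tau$, which gives the required listing. (This is the usual matching argument [4].)

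(i) Cramer's rule gives (1) with $m=n$.

(ii) By (i), and since we may change the sign of the form, it is enough to prove (1) with $m=2q+1$.

There is an $X$-invariant subspace $L\subset\mathbb C^n$ of dimension $q$ on which the form is nonpositive. This is Pontryagin's theorem, and in finite dimensions it follows by induction. Take an eigenvector $u$. If $[u,u]>0$, pass to $u^\perp$. If $[u,u]<0$, pass to $u^\perp$ and adjoin $u$. If $[u,u]=0$, pass to $u^\perp/\mathbb Cu$ and take the preimage.

The form is nonnegative on $L^\perp$, since there is no nonpositive subspace of dimension $q+1$. Let $\pi$ be the characteristic polynomial of $X|_L$, and let $\bar\pi$ have the conjugate coefficients. Since $\pi(X)L=0$, the range of the adjoint $\bar\pi(X)$ lies in $L^\perp$. Hence the real polynomial $P=\pi\bar\pi$ satisfies
$$[P(X)u,u]=[\bar\pi(X)u,\bar\pi(X)u]\ge0 .$$

Thus $B=JP(X)$ is positive semidefinite, and $BX=X^TB$. Give $\mathbb C^n/\ker B$ the inner product defined by $B$. On this space $X$ induces a self-adjoint operator whose eigenvalues are among those of $X$. Therefore
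$$|v^*B(\zeta-X)^{-1}u|\le h^{-1}(u^*Bu)^{1/2}(v^*Bv)^{1/2},$$
and so $\|P(X)(\zeta-X)^{-1}\|\le\|B\|/h$.

The polynomial $P$ is monic of degree $2q$, and its zeros are eigenvalues of $X$. Hence its coefficients are bounded and $|P(\zeta)|\ge h^{2q}$. Now (1) follows from
$$P(\zeta)(\zeta-X)^{-1}=P(X)(\zeta-X)^{-1}+\big(P(\zeta)-P(X)\big)(\zeta-X)^{-1},$$
whose last term is a polynomial in $\zeta$ and $X$ with bounded coefficients.

(iii) Choose in each $V_\alpha$ an orthogonal basis of vectors with $[u,u]=\pm1$. For $X\in S^{p,q}$ near $A$, the Riesz projections belonging to small circles about the numbers $\alpha$ are real, self-adjoint for the form, and continuous in $X$. Their ranges are mutually orthogonal. Project the chosen bases onto these ranges and apply the Gram–Schmidt process. This gives a basis, close to the original one, in which $X$ is block diagonal with bounded blocks in $S^{p_\alpha,q_\alpha}$. Apply the resolvent estimate from (ii) to each block. ∎

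The next lemma collects the facts about Jordan blocks that we need. Part (i) is the first step towards the standard canonical form [8]. Let $N$ be the $d\times d$ matrix with ones on the superdiagonal, and $R$ the $d\times d$ matrix with ones on the antidiagonal, all other entries being zero. Every real Toeplitz matrix is self-adjoint for the form with matrix $R$.

**Lemma 2.2** *Let $\alpha$ be an eigenvalue of $A\in\mathcal R$, and let $d$ be the size of its largest Jordan block.*

*(i) There is an $A$-invariant subspace $W\subset V_\alpha$ with a basis in which the form has matrix $\pm R$ and $A$ has matrix $\alpha I+N$.*

*(ii) We have $d\le m(p_\alpha,q_\alpha)$. Arbitrarily near $A$ there are matrices in $\mathcal R$, with the same characteristic polynomial, whose largest Jordan block for $\alpha$ has size $m(p_\alpha,q_\alpha)$.*

**Proof.** We work in $V_\alpha$ with the nilpotent operator $M=A-\alpha I$.

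(i) The symmetric form $[M^{d-1}\cdot,\cdot]$ is nonzero, so $[M^{d-1}u,u]\ne0$ for some $u$. Put $h(t)=\sum_{j<d}[M^{d-1-j}u,u]\,t^j$. For any real polynomial $g$, the number $[g(M)u,u]$ is the coefficient of $t^{d-1}$ in $gh$. Since $h(0)\neq0$, there is a real polynomial $\pi$ with $\pi^2h\equiv\pm1\pmod{t^d}$. The vectors $M^{d-i}\pi(M)u$, $1\le i\le d$, form the required basis.

(ii) Write $(p,q)$ for $(p_\alpha,q_\alpha)$, assume $p\ge q$ by changing the sign of the form, and put $m=m(p,q)$.

If $q\ge1$, then $\ker M$ contains a nonzero isotropic vector $u$. For $M=0$ any such vector will do, and otherwise we take $u$ in the range of the last nonzero power of $M$. Passing to $u^\perp/\mathbb Ru$ and repeating, we obtain totally isotropic subspaces $L_i$ with $\dim L_i=i$ and $ML_i\subset L_{i-1}$. They form a chain
$$0=L_0\subset L_1\subset\dots\subset L_q\subset L_q^\perp\subset\dots\subset L_1^\perp\subset V_\alpha .$$
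If $p=q$ then $L_q=L_q^\perp$, and we list this space once. In either case the chain has $m$ steps.

Let $\mathcal N$ be the linear space of self-adjoint operators that map each member of the chain into the preceding one. Then $M\in\mathcal N$. On the upper half of the chain this follows by taking adjoints. At the middle step it holds because a nilpotent self-adjoint operator on the definite space $L_q^\perp/L_q$ is zero.

Every element of $\mathcal N$ has vanishing $m$-th power, and some element has nonzero $(m-1)$-st power. To find one, complete a basis $u_1,\dots,u_q$ adapted to the $L_i$ to vectors $u_1,\dots,u_m$ with antidiagonal Gram matrix, all antidiagonal entries being one. Take the operator $u_i\mapsto u_{i-1}$, with $u_0=0$, extended by zero on the orthogonal complement. Since a nonzero polynomial map is nonzero on a dense set, the elements with nonzero $(m-1)$-st power are dense in $\mathcal N$. ∎

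**Note 2.3** *By repeated use of (i), each $A\in\mathcal R$ is an orthogonal sum of blocks $\alpha I+N$. Adding $\varepsilon^2N^T$ and small multiples of $I$ to the blocks makes all eigenvalues real and distinct. The resulting matrix is interior to $\mathcal R$, and an isometry of the form conjugates it to a diagonal matrix. Hence every continuous invariant function with $F(\operatorname{Diag}x)=f(x)$ is an extension of $f\circ\lambda$. Also, the derivatives of a $C^r$ extension at points of $\mathcal R$ are determined by $f$.*

We shall differentiate functions of the eigenvalues that are only partly symmetric. For a partition $\Pi$ of $\{1,\dots,n\}$, call a function *$\Pi$-symmetric* if it is invariant under permutations of the coordinates within each block.

**Lemma 2.4** *Let $\Omega$ have exponent $m$, and let $X\in\Omega$, $z=\lambda(X)$ and $0<t\le1$. Suppose that $|z_a-z_b|>4t$ whenever $a$ and $b$ lie in different blocks of $\Pi$. Let $g$ be entire and $\Pi$-symmetric. For $Y$ near $X$, put $g^\sharp(Y)=g(w)$, where $w$ lists the eigenvalues of $Y$ and is close to $z$. Then $g^\sharp$ is well defined and analytic near $X$, and*
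$$\|D^ig^\sharp(X)\|\le C\,t^{-mi}\sup_{|w-z|\le t}|g(w)| .$$

**Proof.** For complex $Y$ with $\|Y-X\|<ct^m$, choose a listing $w$ with $|w-z|\le t$. Its entries in a block $I$ are exactly the eigenvalues of $Y$ at distance less than $2t$ from $\{z_a:a\in I\}$. So $g(w)$ is independent of the choice and is continuous in $Y$. It is holomorphic where the eigenvalues are distinct, and hence on the whole ball by Riemann's removable singularity theorem. Cauchy's inequalities give the estimate. ∎

Finally, we need smooth cutoffs that detect whether the spectrum is nearly real. From now on $\delta_j=2^{-j}$.

**Lemma 2.5** *There are $C^\infty$ functions $\chi_0,\chi_1,\dots$ on $\mathbb R^{n\times n}$, depending only on the characteristic polynomial, such that*
$$\chi_j(X)=1\ \text{ if } y(X)\le\delta_j/2,\qquad \chi_j(X)=0\ \text{ if } y(X)\ge\delta_j .$$
*If $\Omega$ has exponent $m$, then $\|D^i\chi_j\|\le C\delta_j^{-mi}$ on $\Omega$.*

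**Proof.** On the tube $|\operatorname{Im}w|<1$ consider the symmetric holomorphic function
$$\rho(w)=\sum_{a,b=1}^n\frac1{1+(w_a-w_b)^2/4}.$$
Write $y=|\operatorname{Im}w|$. Each denominator has real part at least $1-y^2$. So each term has positive real part, and $|\rho(w)|\le n^2/(1-y^2)$. If $w$ lists the eigenvalues of a real matrix, then $\rho(w)$ is real and one of its terms equals $1/(1-y^2)$. In that case
$$\frac1{1-y^2}\le\rho(w)\le\frac{n^2}{1-y^2}.$$

Take a smooth function $\theta$ equal to $1$ on $(-\infty,2n^2]$ and to $0$ on $[3n^2,\infty)$. Put $\chi_j(X)=\theta\big(\rho(\lambda(X)/\delta_j)\big)$ if $y(X)<\delta_j$, and $\chi_j(X)=0$ otherwise. Then $\chi_j=1$ where $y\le\delta_j/2$. Also $\chi_j=0$ where $y\ge\gamma\delta_j$, with $\gamma=(1-1/(3n^2))^{1/2}<1$.

As in Lemma 2.4, the function $\rho(\lambda(\cdot)/\delta_j)$ is holomorphic on the complex matrices with $y<\delta_j$. Hence $\chi_j$ is smooth. If $X\in\Omega$ and $y(X)\le\gamma\delta_j$, this holomorphic function is bounded, independently of $j$ and $X$, on the complex ball about $X$ of radius $c((1-\gamma)\delta_j/2)^m$. Cauchy's inequalities and the chain rule finish the proof. ∎

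## 3 Loss of derivatives at a Jordan block

We begin with the examples. Fix $\mu\in\mathbb R^n$, one of its entries $\alpha$, and integers $d,r\ge1$. For $x$ near a permutation of $\mu$, put
$$s_i(x)=\sum_{a:\ x_a\text{ near }\alpha}(x_a-\alpha)^i .$$
Let $\kappa$ be a smooth symmetric function, supported in a small neighbourhood of the permutations of $\mu$ and equal to $1$ near each of them. Define the symmetric functions
$$f=\kappa\,s_d^{\,r}\,\sin\log s_2,\qquad g=\kappa\,s_d^{\,r-1}s_2\,\sin\log s_2,\tag{2}$$
with value $0$ where $s_2=0$.

Suppose $h$ is a homogeneous polynomial of degree $k\ge1$. Away from $0$, the derivatives of order $i$ of $h(u)\sin\log\sum u_a^2$ are $O(|u|^{k-i})$. This function is therefore of class $C^{k-1,1}$: it is $C^{k-1}$, and its derivatives of order $k-1$ are Lipschitz. Consequently
$$f\in C^{dr-1,1},\qquad g\in C^{d(r-1)+1,1}.$$

**Theorem 3.1** *Let $A\in\mathcal R$ have eigenvalues $\mu$, and let its largest Jordan block for $\alpha$ have size $d$.*

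*(i) No extension of $f\circ\lambda$ is $C^r$ in a neighbourhood of $A$.*

*(ii) If $d\ge2$, no extension of $g\circ\lambda$ is $r$ times differentiable at $A$.*

**Proof.** Take $W$ from Lemma 2.2(i). Let $X(\varepsilon,t)$ act as $A$ on $W^\perp$ and as $\alpha I+Y$ on $W$, where
$$Y=N+\varepsilon^2N^T+t\,e_de_1^T .$$
Since $Y$ is Toeplitz, $X(\varepsilon,t)\in S^{p,q}$. We have $X(\varepsilon,t)=A+\varepsilon^2B+tH$ for fixed $B,H\in S^{p,q}$. Let $F$ and $G$ be extensions of $f\circ\lambda$ and $g\circ\lambda$.

**Case I: $d\le2$.** For small $t>0$ the matrix $X(0,t)$ lies in $\mathcal R$. The value $F(X(0,t))$ is $t^r\sin\log t^2$ if $d=1$, and $(2t)^r\sin\log 2t$ if $d=2$. Neither is a polynomial plus $o(t^r)$, so $F$ is not $r$ times differentiable at $A$. For $d=2$ we have $g=f$, so both assertions follow.

**Case II: $d\ge3$.** For $\varepsilon>0$, conjugation by $\operatorname{Diag}(\varepsilon,\dots,\varepsilon^d)$ turns $Y$ into
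$$\varepsilon\big(N+N^T+t\varepsilon^{-d}e_de_1^T\big).$$
The eigenvalues of $N+N^T$ are real and distinct. Hence $X(\varepsilon,t)\in\mathcal R$ for all $t$ in an interval about $0$ that depends on $\varepsilon$.

In the expansion of $\operatorname{tr}Y^i$ over closed walks, a walk that uses the corner entry has length at least $d$. There are $d$ such walks of length $d$, each of weight $t$. Thus
$$\operatorname{tr}Y^2=2(d-1)\varepsilon^2=:\tau,\qquad \operatorname{tr}Y^d=\varepsilon^d\operatorname{tr}(N+N^T)^d+d\,t .$$
For small $\varepsilon$ and $t$ these are the values of $s_2$ and $s_d$. We differentiate in $t$ at $t=0$. Whenever the derivatives on the left exist, we obtain
$$D^rF(A+\varepsilon^2B)[H,\dots,H]=r!\,d^r\sin\log\tau,$$
$$D^{r-1}G(A+\varepsilon^2B)[H,\dots,H]=(r-1)!\,d^{r-1}\,\tau\sin\log\tau .$$
The first expression has no limit as $\tau\downarrow0$, which proves (i). The matrix $A+\varepsilon^2B$ is an affine function of $\tau$, while the second expression is not of the form $a+b\tau+o(\tau)$. This proves (ii). ∎

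## 4 Continuously differentiable spectral functions

In this section we show that the first example in (2) is extremal. We construct one linear extension operator that serves for all signatures and all orders.

Let $\varphi$ be a function on $\mathbb R^n$ whose Fourier transform is smooth, real, even and symmetric, equals $1$ on $[-1,1]^n$, and is supported in $[-2,2]^n$. Then $\varphi$ is entire, and it decreases rapidly, uniformly on each tube $|\operatorname{Im}w|\le C$. For a continuous function $f$ of polynomial growth, put
$$f_j(w)=\delta_j^{-n}\int_{\mathbb R^n}f(u)\,\varphi\Big(\frac{w-u}{\delta_j}\Big)\,du,\qquad w\in\mathbb C^n .$$
Each $f_j$ is entire. We have $f_j=f$ if $f$ is a polynomial, and $(f_l)_j=f_l$ whenever $j>l$. If $f$ is real and symmetric, then $f_j\circ\lambda$ is a real-valued analytic function on $\mathbb R^{n\times n}$.

For a bounded continuous symmetric function $f$ and an integer $K\ge0$, define
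$$E_Kf=\sum_{j=0}^K\omega_j\,(f_j\circ\lambda),\qquad \omega_j=\chi_j-\chi_{j+1}\ \ (j<K),\qquad\omega_K=\chi_K .$$
These functions are smooth, $\sum_j\omega_j=\chi_0$, and
$$E_{K+1}f-E_Kf=\chi_{K+1}\cdot(f_{K+1}-f_K)\circ\lambda .\tag{3}$$
If $y(X)>0$, the sequence $E_Kf(X)$ is eventually constant. If $y(X)=0$, then $E_Kf(X)=f_K(\lambda(X))\to f(\lambda(X))$. Hence the pointwise limit
$$Ef=\lim_{K\to\infty}E_Kf$$
exists, depends only on the characteristic polynomial, and equals $f\circ\lambda$ on matrices with real spectrum.

For $f\in C^{mr}$, Cauchy's inequalities bound the $r$-th derivative of each difference (3) by a constant, and these bounds cannot be summed. The following preliminary form of the main theorem avoids the sum. It uses the fact that the clustering of $n$ numbers changes at no more than $n-1$ scales.

**Theorem 4.1** *Let $\Omega$ have exponent $m$, let $r\ge0$, and let $f\in C^{mr}(\mathbb R^n)$ be symmetric with compact support. Then $Ef$ is $C^r$ on $\Omega$, and*
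$$\sup_\Omega\|D^rEf\|\le C\|f\|_{mr},$$
*where $C$ does not depend on $f$.*

**Proof.** Put $k=mr$. We first prove that
$$\|D^rE_Kf(X)\|\le C\|f\|_k\qquad(X\in\Omega,\ K\ge0)\tag{4}$$
for every symmetric $f\in C^k$ with $\|f\|_k<\infty$. Normalize $\|f\|_k=1$. If $y(X)>1$ then $E_Kf$ vanishes near $X$, so assume $y(X)\le1$. Let $L$ be the largest integer $l\le K$ with $\delta_l\ge y(X)$.

**Step 1: Taylor polynomials at the cluster centres.** Order $z=\lambda(X)$ so that $x=\operatorname{Re}z$ is nonincreasing. For $0\le l\le L$, let $\Pi_l$ be the partition of $\{1,\dots,n\}$ obtained by cutting between $a$ and $a+1$ whenever $x_a-x_{a+1}>4\delta_l$. Obtain $\mu^l$ from $x$ by replacing each entry by the mean over its block. Then $|\mu^l-x|\le4n\delta_l$.

Let $T_l$ be the Taylor polynomial of $f$ of degree $k-1$ at $\mu^l$, with $T_l=0$ if $k=0$. Permutations within blocks fix both $f$ and $\mu^l$, so $T_l$ is $\Pi_l$-symmetric. Taylor's theorem gives
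$$|f(u)-T_l(u)|\le C(\delta_l+|u-x|)^k\qquad(u\in\mathbb R^n).\tag{5}$$

Lemma 2.4 applies with $\Pi=\Pi_l$ and $t=\delta_l$. Since $y(X)\le\delta_l$, the polydisc in that lemma is contained in
$$\Delta_l=\{w\in\mathbb C^n:|w-x|\le2\delta_l\}.$$

**Step 2: the derivatives of $T_L^\sharp$ are bounded.** Let $1\le l\le L$. By (5), $|T_l-T_{l-1}|\le C\delta_l^k$ on the real cube $|u-x|\le\delta_l$. All norms on polynomials of degree less than $k$ are equivalent. After rescaling, this gives the same bound on $\Delta_l$ with a different constant.

The partition $\Pi_l$ refines $\Pi_{l-1}$, so $T_l-T_{l-1}$ is $\Pi_l$-symmetric. By Lemma 2.4,
$$\|D^i(T_l-T_{l-1})^\sharp(X)\|\le C\delta_l^{\,k-mi}\le C\qquad(0\le i\le r).$$
Similarly $|T_0|\le C$ on $\Delta_0$, so $\|D^iT_0^\sharp(X)\|\le C$.

Now $T_l=T_{l-1}$ whenever $\Pi_l=\Pi_{l-1}$, and a partition of $n$ points can be properly refined at most $n-1$ times in succession. Thus at most $n-1$ differences are nonzero in $T_L=T_0+\sum_{l=1}^L(T_l-T_{l-1})$. It follows that
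$$\|D^iT_L^\sharp(X)\|\le C\qquad(0\le i\le r).\tag{6}$$

**Step 3: the remainder.** If $L<j\le K$, then $y(X)>\delta_j$, so $\omega_j$ vanishes near $X$. If $j\le L-3$, then $y(X)<\delta_{j+1}/2$, so $\chi_j=\chi_{j+1}=1$ near $X$ and again $\omega_j$ vanishes there. Hence, near $X$,
$$E_Kf=\chi_0\,T_L^\sharp+\sum_{j=\max\{0,L-2\}}^{L}\omega_j\,(f_j-T_L)^\sharp .\tag{7}$$

For these $j$ we have $\delta_L\le\delta_j\le4\delta_L$. Since the kernel reproduces $T_L$, inequality (5) and the decay of $\varphi$ give, for $w\in\Delta_L$,
$$|f_j(w)-T_L(w)|\le C\int_{\mathbb R^n}(\delta_L+|u-x|)^k\,\delta_L^{-n}\Big(1+\frac{|u-x|}{\delta_L}\Big)^{-k-n-1}du\le C\delta_L^k .$$
Lemmas 2.4 and 2.5 now yield
$$\|D^i(f_j-T_L)^\sharp(X)\|\le C\delta_L^{\,k-mi},\qquad\|D^{r-i}\omega_j(X)\|\le C\delta_L^{-m(r-i)} .$$
The product of these bounds is a constant, because $k=mr$. Together with (6), (7) and Leibniz's rule, this proves (4).

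**Step 4: passage to the limit.** Let $f$ have compact support, so that $\|f-f_l\|_k\to0$. By (3), the function $E_Kf_l$ does not depend on $K$ once $K>l$. Apply (4) to $f-f_l$, for each order $i\le r$. For $K,K'>l$ we get
$$\sup_\Omega\|D^i(E_Kf-E_{K'}f)\|\le C\|f-f_l\|_k .$$
So $E_Kf$ converges in $C^r(\Omega)$, and (4) passes to the limit. ∎

We can now state the exact threshold.

**Theorem 4.2** *Let $r\ge1$, $k\ge0$ and $A\in\mathcal R$. The following are equivalent.*

*(i) For every symmetric $f\in C^k(\mathbb R^n)$, some extension of $f\circ\lambda$ is $C^r$ near $A$.*

*(ii) For every symmetric $f\in C^k(\mathbb R^n)$, some spectral extension of $f\circ\lambda$ is $C^r$ near $A$.*

*(iii) $k\ge m(A)\,r$.*

*The same equivalence holds with "on $S^{p,q}$" in place of "near $A$" and $m(p,q)$ in place of $m(A)$.*

**Proof.** Choose $\beta,\tilde\beta\in C_c^\infty(\mathbb R)$ with $\sum_{\nu\in\mathbb Z}\beta(t-\nu)=1$ and $\tilde\beta=1$ on the support of $\beta$. Put
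$$f^{[\nu]}(x)=\beta\Big(\sum_a x_a^2-\nu\Big)f(x),\qquad F(X)=\sum_{\nu\in\mathbb Z}\tilde\beta(\operatorname{tr}X^2-\nu)\,Ef^{[\nu]}(X).$$
The sum is locally finite, and $F$ is a spectral extension of $f\circ\lambda$. By Theorem 4.1 and Lemma 2.1, it is $C^r$ near $A$ if $k\ge m(A)r$, and $C^r$ on $S^{p,q}$ if $k\ge m(p,q)r$. Thus (iii) implies (ii), which clearly implies (i).

Now suppose $k<m(A)r$. Choose $\alpha$ with $m(p_\alpha,q_\alpha)=m(A)$, and take $f$ from (2) with $\mu=\lambda(A)$ and $d=m(A)$. Then $f\in C^k$. By Lemma 2.2(ii), every neighbourhood of $A$ contains a matrix to which Theorem 3.1(i) applies with this same $f$. So (i) fails. For the global statement take $A=0$. ∎

The loss therefore occurs even near diagonal matrices. For $A=\operatorname{Diag}\mu$, we have $m(A)=1$ only if $\mu_a\ne\mu_b$ whenever $a\le p<b$.

## 5 Differentiability at a point

A perturbation of size $t$ can move an eigenvalue by $t^{1/m}$. However, if the base matrix is fixed and both spectra are real, the displacement is $O(t^{1/2})$. We exploit this to show that the second example in (2) is also extremal.

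**Lemma 5.1** *Let $\Omega$ have exponent $m\ge2$, let $A\in\Omega$ have real spectrum, and let $r\ge1$. Suppose that the symmetric function $f$ is $m(r-1)+2$ times differentiable at $\lambda(A)$. Then there is a function $F$ of the characteristic polynomial that equals $f\circ\lambda$ on matrices with real spectrum, and whose restriction to $\Omega$ is $r$ times differentiable at $A$.*

**Proof.** Put $k=m(r-1)+2$, and let $\mathcal O$ be the set of permutations of $\lambda(A)$. Then $f$ is $C^{k-2}$ near $\mathcal O$. Choose a polynomial $T$ with the same derivatives as $f$, up to order $k$, at each point of $\mathcal O$. By averaging over permutations we may take $T$ symmetric. Taylor's theorem shows that $g=f-T$ satisfies
$$\|D^ig(x)\|=o\big(\operatorname{dist}(x,\mathcal O)^{k-i}\big)\qquad(0\le i\le k-2)\tag{8}$$
as $x$ approaches $\mathcal O$.

Consider the symmetric polynomial
$$v(x)=\prod_{\nu\in\mathcal O}\ \sum_{a=1}^n(x_a-\nu_a)^2 .$$
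On $\mathbb R^n$ it is positive off $\mathcal O$ and tends to infinity with $|x|$. Near $\mathcal O$ it is comparable to $\operatorname{dist}(x,\mathcal O)^2$. The function $V=v\circ\lambda$ is a real polynomial in the matrix entries, and $V(A)=0$.

Choose $\beta\in C_c^\infty((\tfrac14,4))$ with $\sum_{j\in\mathbb Z}\beta(4^jt)=1$ for $t>0$. Choose $\tilde\beta\in C_c^\infty((\tfrac18,8))$ equal to $1$ on the support of $\beta$. For $j\ge j_0$, with $j_0$ large, put
$$g^{[j]}=\beta(4^jv)\,g,\qquad G_j=\tilde\beta(4^jV)\,Eg^{[j]},\qquad G=\sum_{j\ge j_0}G_j .$$

Each $g^{[j]}$ is symmetric, compactly supported and $C^{k-2}$. On its support, the distance to $\mathcal O$ is comparable to $\delta_j$, and the derivatives of order $i$ of $\beta(4^jv)$ are $O(\delta_j^{-i})$. Hence (8) gives $\|g^{[j]}\|_i=o(\delta_j^{k-i})$ for $i\le k-2$. By Theorem 4.1, $Eg^{[j]}$ is $C^{r-1}$ on $\Omega$, and
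$$\sup_\Omega\|D^iEg^{[j]}\|=o(\delta_j^{\,k-mi})\qquad(0\le i\le r-1).$$

On $\Omega$, the derivatives of order $i$ of $\tilde\beta(4^jV)$ are $O(\delta_j^{-2i})$. They are therefore $O(\delta_j^{-mi})$, because $m\ge2$. Since $k-m(r-1)=2$, Leibniz's rule gives
$$\sup_\Omega\|D^iG_j\|=o(4^{-j})\qquad(0\le i\le r-1).$$

On the support of $G_j$, the value of $V$ lies between $4^{-j}/8$ and $8\cdot4^{-j}$. So the supports have bounded overlap, and the sum defining $G$ is locally finite off the set $Z=\{V=0\}$. Thus $G$ is $C^{r-1}$ on $\Omega\setminus Z$, and
$$\|D^iG(X)\|=o(|V(X)|)\quad\text{as }V(X)\to0\qquad(0\le i\le r-1).\tag{9}$$

Extend each of these derivatives by zero on $Z$. If $Y\in Z\cap\Omega$, then $|V(X)|\le C\|X-Y\|$ on $\Omega$. By (9), each extended function is therefore differentiable at $Y$, with derivative zero. Induction on $i$ shows that the extended functions are the derivatives of $G$ throughout $\Omega$. In particular $G$ is $r$ times differentiable at $A$.

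If $X$ has real spectrum and $V(X)<4^{-j_0}$, then $G(X)=g(\lambda(X))$. Define $F=T\circ\lambda+G$ on the neighbourhood $\{V<4^{-j_0}\}$ of $A$. Elsewhere put $F=f\circ\lambda$ on matrices with real spectrum, and $F=0$ on the rest. ∎

**Theorem 5.2** *Let $p,q,r\ge1$ and $A\in\mathcal R$. Put $m=\max\{2,m(A)\}$ and $k=m(r-1)+2$.*

*(i) If a symmetric function $f$ is $k$ times differentiable at $\lambda(A)$, then some spectral extension of $f\circ\lambda$ is $r$ times differentiable at $A$.*

*(ii) If $A$ has a Jordan block of size $m$, then there is a symmetric function $g\in C^{k-1,1}$ such that no extension of $g\circ\lambda$ is $r$ times differentiable at $A$.*

*Consequently, the least number of derivatives that suffices for every $A\in\mathcal R$ is exactly*
$$m(p,q)\,(r-1)+2 .$$

**Proof.** Part (i) follows from Lemmas 2.1(iii) and 5.1. By Lemma 2.2(ii), no Jordan block of $A$ is larger than $m$, so part (ii) follows from Theorem 3.1(ii).

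For the last assertion, note that $m\le m(p,q)$ for every $A$. Lemma 2.2(ii), applied to the zero matrix, supplies a nilpotent matrix with a Jordan block of size $m(p,q)$. Part (ii) applies to this matrix with $m=m(p,q)$. ∎

## 6 Examples and conjecture

For $r=2$, the setting of [11], the numbers of derivatives of $f$ needed in the worst case are as follows. The first row is the result of that paper.

| Signature | Hessian at a prescribed point | Class $C^2$ |
|---|---|---|
| $(n,0)$ | $2$ | $2$ |
| $(n-1,1)$, $n\ge3$ | $5$ | $6$ |
| $(p,q)$, $p>q\ge1$ | $2q+3$ | $4q+2$ |
| $(q,q)$, $q\ge1$ | $2q+2$ | $4q$ |

In the second row the extremal functions are, near the origin,
$$g(x)=\Big(\sum x_a^3\Big)\Big(\sum x_a^2\Big)\sin\log\sum x_a^2,\qquad f(x)=\Big(\sum x_a^3\Big)^2\sin\log\sum x_a^2 .$$
On symmetric matrices they give spectral functions of class $C^4$ and $C^5$ respectively. On $S^{n-1,1}$, no extension of $g\circ\lambda$ has a Hessian at a nilpotent matrix with nonzero square. No extension of $f\circ\lambda$ is $C^2$ near the zero matrix.

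The pointwise threshold also has a consequence that involves no matrices. Let $\sigma=(\sigma_1,\dots,\sigma_n)$ be the elementary symmetric polynomials. Barbançon's theorem needs $nr$ derivatives of $f$ to write $f=\Phi\circ\sigma$ with $\Phi\in C^r$. At a single point, exactly $n-2$ of these can be saved.

**Corollary 6.1** *Let $n\ge2$ and $r\ge1$. If a symmetric function $f$ is $n(r-1)+2$ times differentiable at $\mu\in\mathbb R^n$, then $f=\Phi\circ\sigma$ for some $\Phi:\mathbb R^n\to\mathbb R$ that is $r$ times differentiable at $\sigma(\mu)$. At $\mu=0$ the conclusion fails for a symmetric function of class $C^{n(r-1)+1,1}$.*

**Proof.** Apply Lemmas 2.1(i) and 5.1 in the affine space of companion matrices.

For sharpness, take $g$ from (2) with $\mu=0$ and $d=n$. Suppose $g=\Phi\circ\sigma$, with $\Phi$ being $r$ times differentiable at $0$. Since $\sigma\circ\lambda$ is a polynomial map, $\Phi\circ\sigma\circ\lambda$ is then an extension of $g\circ\lambda$ that is $r$ times differentiable at every nilpotent matrix. In signature $(\lceil n/2\rceil,\lfloor n/2\rfloor)$ there is a nilpotent matrix with a Jordan block of size $n$, so this contradicts Theorem 3.1(ii). ∎

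The extension in Theorem 4.2 works at all matrices at once. In Theorem 5.2, its values off $\mathcal R$ depend on the chosen spectrum $\lambda(A)$. We have not been able to remove this dependence, but we expect it to be unnecessary.

**Conjecture 6.2** *Let $p,q,r\ge1$, and let $f$ be symmetric and of class $C^k$, where $k=m(p,q)(r-1)+2$. Then a single spectral extension of $f\circ\lambda$ is $r$ times differentiable at every point of $S^{p,q}$.*

## References

[1] J.M. BALL. Differentiability properties of symmetric and isotropic functions. *Duke Mathematical Journal*, 51:699–728, 1984.

[2] G. BARBANÇON. Théorème de Newton pour les fonctions de classe $C^r$. *Annales Scientifiques de l'École Normale Supérieure (4)*, 5:435–457, 1972.

[3] G. BARBANÇON. Chevalley's theorem in class $C^r$. *Proceedings of the Royal Society of Edinburgh, Section A*, 139:743–758, 2009.

[4] R. BHATIA. *Matrix Analysis*. Springer-Verlag, New York, 1997.

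[5] J. BOGNÁR. *Indefinite Inner Product Spaces*. Springer-Verlag, Berlin, 1974. (General background for Section 2, including Pontryagin's theorem.)

[6] E.M. DYN'KIN. The pseudoanalytic extension. *Journal d'Analyse Mathématique*, 60:45–70, 1993.

[7] G. GLAESER. Fonctions composées différentiables. *Annals of Mathematics*, 77:193–209, 1963.

[8] I. GOHBERG, P. LANCASTER, and L. RODMAN. *Indefinite Linear Algebra and Applications*. Birkhäuser, Basel, 2005.

[9] Y. GRABOVSKY, O. HIJAB, and I. RIVIN. Differentiability of functions of matrices. arXiv:math/0310086, 2003.

[10] H. LANGER. Spectral functions of definitizable operators in Krein spaces. In *Functional Analysis*, volume 948 of *Lecture Notes in Mathematics*, pages 1–46. Springer-Verlag, Berlin, 1982.

[11] A.S. LEWIS and H.S. SENDOV. Twice differentiable spectral functions. *SIAM Journal on Matrix Analysis and Applications*, 23:368–386, 2001.

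[12] J. SCHEUER. Isotropic functions revisited. arXiv:1703.03321, 2017.

[13] J. SYLVESTER. On the differentiability of $O(n)$ invariant functions of symmetric matrices. *Duke Mathematical Journal*, 52:475–483, 1985.
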